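\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\wopt}{\bm{w}^*}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\projh}{\widehat{P}_{k}^{\G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Convergence of Greedy Hard-Thresholding via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regression with a few active, possibly overlapping, groups of features can be carried out by alternating gradient steps with a greedy selection of groups. Jain, Rao and Dhillon showed that this method converges linearly, up to an additive error, however large the restricted condition number is. Their proof combines the approximation theorem for submodular maximization with a second argument about the late greedy steps. In this paper, we replace both by one telescoping sum. The resulting proof is elementary and self-contained. It gives the full theorem, with smaller constants and with fewer selected groups.
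\end{abstract}

\section{Introduction}
\label{sec:intro}
In many regression problems the features come in overlapping groups, such as gene pathways, and only a few groups affect the response. The basic example is the linear model
\begin{equation}\label{eq:model}
\vy=X\wopt+\bm{\beta},
\end{equation}
in which the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors, the noise $\bm{\beta}\sim N(0,\lambda^2\,\mathrm{Id})$ is independent of $X$, and $k^*$ out of $M$ given groups cover the support of $\wopt$.

Iterative hard thresholding (IHT) estimates $\wopt$ by projecting each gradient step onto the group sparse vectors. With overlaps this projection is NP-hard \cite{baldassarre}, so Jain, Rao and Dhillon \cite{jrd} select $k$ groups greedily instead. Their main theorem \cite[Theorem 3.1]{jrd} applies to any loss with restricted condition number $\kappa$. It says that with $k=32\kappa^2k^*\log(\kappa\|\wopt\|/\epsilon)$, the iterates approach $\wopt$ at a linear rate, up to $2\epsilon$ plus a statistical error.

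The difficulty is that a gradient step contracts only by a factor $1-1/\kappa$, so the greedy selection must lose very little of $\wopt$. In \cite{jrd} this is shown in three stages. First, coverage is shown to be submodular, and the theorem of Nemhauser, Wolsey and Fisher \cite{nwf} is used to compare the greedy and exact projections (Lemmas A.1 and 2.2 there). Second, the greedy run is cut at an intermediate time, and each later gain is compared with the part of the signal that is never selected. Third, the estimates for the two phases are combined (Lemma B.2 there).

In this paper, we treat all greedy steps alike. The greedy rule says that each step gains at least a $1/k^*$ fraction of the signal energy that is still uncovered. What it gains is either signal or error. Dividing by the uncovered energy and summing over the steps gives
\[
\frac{k}{2k^*}\;\le\;\log\frac{\text{signal energy}}{\text{missed energy}}\;+\;\frac{\text{error energy}}{\text{missed energy}},
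\]
so the missed energy is small once $k$ is large. This is all that we need about the projection. The argument uses no approximation theorem, no comparison with the exact projection, and no division of the run into phases. It also shows that $k\ge k^*\big(18\kappa^2+4\log(\kappa\|\wopt\|/\epsilon)\big)$ groups suffice, a sum where \cite{jrd} has a product.

\subsection{Related Work}
The idea of handling a large condition number in IHT by keeping of order $\kappa^2k^*$ coordinates is due to \cite{jtk}. For ordinary sparsity, \cite{li,shenli} isolate the fact that hard thresholding is nearly non-expansive towards much sparser vectors, and our Lemma~\ref{lem:greedy} is a statement of that kind for overlapping groups. Approximate projections under restricted isometry assumptions are studied in \cite{his}, and for group models in \cite{bks}.

The closest work is \cite{jrd}, from which we take the algorithm, the theorem, and the standard treatment of the gradient step. Sakaue \cite{sakaue} proves convergence of IHT with a cost-benefit greedy projection, for constraints given by monotone set functions. As we recall it (we did not have the full text at hand), that analysis follows the two-phase scheme of \cite{jrd} and already has a budget that is additive in $\kappa^2$ and the logarithm. We therefore claim no priority for the additive form.

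Dividing each greedy gain by the amount still uncovered and summing is the classical way to analyze greedy set cover \cite{johnson,lovasz,chvatal,wolsey}. Our contribution is the observation that this sum, with an error term carried along, controls the projection step of IHT by itself.

\section{Greedy Hard Thresholding for Overlapping Groups}
\label{sec:prob}
This section fixes the notation and recalls the algorithm. Let $\G=\{G_1,\dots,G_M\}$ be arbitrary subsets of $[p]$ whose union is $[p]$. We call $S\subseteq[p]$ \emph{$k$-coverable} if it is contained in a union of at most $k$ groups. A vector $\vw\in\R^p$ is \emph{$k$-group sparse}, written $\|\vw\|_0^\G\le k$, if $\supp(\vw)$ is $k$-coverable. The vector $\vw_S$ agrees with $\vw$ on $S$ and is zero elsewhere. Norms are Euclidean and logarithms are natural.

Given a twice differentiable $f:\R^p\to\R$ with Hessian $H$, and an integer $k^*\ge1$, the target is a solution $\wopt$ of
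\begin{equation}\label{eq:opt}
\min_{\vw} f(\vw)\quad\text{s.t.}\quad\|\vw\|_0^\G\le k^*.
\end{equation}

\begin{definition}[RSC/RSS]\label{defn:rsc}
We say that $f$ has restricted strong convexity and smoothness of order $k'$, with constants $0<\alpha\le L$, if
\[
\alpha\|\vv\|^2\le\vv^\top H(\vw)\vv\le L\|\vv\|^2\qquad\text{for all $k'$-group sparse $\vv$ and $\vw$.}
\]
\end{definition}

Definition 2.1 of \cite{jrd} asks for these inequalities for every $\vv$, so it implies ours. Algorithms~\ref{alg:iht} and~\ref{alg:greedy} are the method of \cite{jrd}. Ties may be broken arbitrarily. Excluding the groups already selected, as is done there, does not change the output, since such a group has zero gain.

\begin{algorithm}[ht]
\caption{Group IHT}
\label{alg:iht}
\begin{algorithmic}[1]
\REQUIRE budget $k$, step size $\eta$, number of iterations $T$, a $k$-group sparse $\vw_0$
\FOR{$t=0,\dots,T-1$}
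\STATE $\vg_t=\vw_t-\eta\nabla f(\vw_t)$
\STATE $\vw_{t+1}=\projh(\vg_t)$
\ENDFOR
\STATE \textbf{return} $\vw_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The greedy projection $\projh$}
\label{alg:greedy}
\begin{algorithmic}[1]
\REQUIRE $\vg\in\R^p$, budget $k$
\STATE $S_0=\emptyset$
\FOR{$j=1,\dots,k$}
\STATE $S_j=S_{j-1}\cup G$, where $G\in\G$ maximizes $\|\vg_{G\setminus S_{j-1}}\|$
\ENDFOR
\STATE \textbf{return} $\projh(\vg)=\vg_{S_k}$
\end{algorithmic}
\end{algorithm}

\subsection{Near Non-Expansiveness for General $\G$}
The following lemma says that the greedy projection barely increases the distance to a vector with many fewer groups. Appendix~\ref{app:greedy} proves it from scratch.

\begin{lemma}\label{lem:greedy}
Let $\vg\in\R^p$, and let $\wopt$ be any $k^*$-group sparse vector, with support $S_*$. Let $\delta>0$ and $0<q<1$, and suppose that
\begin{equation}\label{eq:lembudget}
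\frac{k}{2k^*}\ge2\log\frac1q+\frac{(1-q)^2}{\delta^2}.
\end{equation}
If $S_k$ is the set chosen by Algorithm~\ref{alg:greedy} and $I=S_k\cup S_*$, then
\[
\|\projh(\vg)-\wopt\|\le(1+\delta)\,\|(\vg-\wopt)_I\|+q\,\|\wopt\|.
\]
\end{lemma}

\section{Theoretical Performance Bounds}
\label{sec:theory}
We first state the convergence theorem for a general loss, and then apply it to the model \eqref{eq:model}.

\begin{theorem}\label{thm:main}
Let $\wopt$ solve \eqref{eq:opt}. Let $f$ satisfy RSC/RSS of order $2k+k^*$ with constants $\alpha,L$, and put $\kappa=L/\alpha$. Let $0<\epsilon<\kappa\|\wopt\|$ and $\ell=\log(\kappa\|\wopt\|/\epsilon)$, and suppose that
\begin{equation}\label{eq:budget}
k\ge k^*\big(4\ell+18\kappa^2\min\{1,\ell\}\big).
\end{equation}
In particular, any $k\ge32\kappa^2k^*\ell$ is allowed. Define
\[
\gamma=\frac2L\max\big\{\|(\nabla f(\wopt))_S\|:\ S\text{ is $k$-coverable}\big\}.
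\]
Then Algorithm~\ref{alg:iht} with $\eta=1/L$ satisfies, for every $t\ge0$,
\begin{equation}\label{eq:step}
\|\vw_{t+1}-\wopt\|\le\Big(1-\frac{2}{3\kappa}\Big)\|\vw_t-\wopt\|+\frac23\gamma+\frac{\epsilon}{\kappa}.
\end{equation}
Consequently, for every $T\ge\frac32\kappa\log(2\|\vw_0-\wopt\|/\epsilon)$,
\begin{equation}\label{eq:final}
\|\vw_T-\wopt\|\le2\epsilon+\kappa\gamma.
\end{equation}
\end{theorem}

The gradient step contracts by $1-1/\kappa$, and Lemma~\ref{lem:greedy} with $\delta=1/(3\kappa)$ gives back at most a third of this gain. The details are in Appendix~\ref{app:main}.

\subsubsection*{Remarks}
Theorem~\ref{thm:main} contains Theorem 3.1 of \cite{jrd}. That theorem takes $k=32\kappa^2k^*\ell$, while the right side of \eqref{eq:budget} is at most $22\kappa^2k^*\ell$. It has $1-1/(10\kappa)$ and $\gamma$ where \eqref{eq:step} has $1-2/(3\kappa)$ and $\frac23\gamma$, and it has $10\kappa\gamma$ where \eqref{eq:final} has $\kappa\gamma$. Our range $\epsilon<\kappa\|\wopt\|$ is exactly the range in which its $k$ is positive, and $2k+k^*$ is the RSC/RSS order used in its proof. Its iteration count $O(\kappa\|\wopt\|/\epsilon)$ presumes a starting point within $O(\|\wopt\|)$ of $\wopt$, such as $\vw_0=0$, and follows from ours because $\log(2x)\le x$.

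The optimality of $\wopt$ is used only to see that $\nabla f(\wopt)$ vanishes on $\supp(\wopt)$. The theorem therefore holds for \emph{every} $k^*$-group sparse $\wopt$, provided that the maximum defining $\gamma$ is taken over $(k+k^*)$-coverable sets.

\subsection{Linear Regression Guarantees}
As in \cite{jrd}, Gaussian concentration turns the theorem into a guarantee for least squares. Let $\smax\ge\smin>0$ be the extreme eigenvalues of $\Sigma$, and let $s$ be the largest size of a $k$-coverable set.

\begin{corollary}\label{cor:ls}
In the model \eqref{eq:model}, let $f(\vw)=\frac1{2n}\|\vy-X\vw\|^2$ and $\kappa=16\smax/\smin$. With this $\kappa$, take $\epsilon$, $k$ and $T$ as in Theorem~\ref{thm:main}, with $k\ge k^*$. Let $0<\zeta<1$ and
\[
D=\sqrt{3s}+\sqrt{6k\log M+2\log(3/\zeta)}.
\]
If $n\ge4D^2$, then with probability at least $1-\zeta$, Algorithm~\ref{alg:iht} with $\eta=1/(4\smax)$ satisfies
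\[
\|\vw_T-\wopt\|\le2\epsilon+\frac{\kappa\lambda D}{\sqrt{n\smax}}.
\]
\end{corollary}

The routine proof is in Appendix~\ref{app:ls}.

\subsubsection*{Remarks}
This is the counterpart of \cite[Theorem 3.2]{jrd}, but not a verbatim restatement. The error bound printed there omits the scale $\smax$ and the logarithmic factor carried by $k$, and the numerical constants differ. We keep all of these explicit.

\section{Conclusions and Discussion}
The convergence of greedy group IHT rests on two facts: the gradient step contracts on sparse coordinate subspaces, and the relative gains of the greedy steps add up to at most a logarithm plus an error term. The greedy rule enters in a single inequality, \eqref{eq:gain} below. Hence the proof also covers inexact selection. If each step achieves only a fraction $c$ of the best squared gain, it suffices to divide the right side of \eqref{eq:budget} by $c$.

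\begin{thebibliography}{10}

\bibitem{bks}
B.~Bah, J.~Kurtz, and O.~Schaudt.
\newblock Discrete optimization methods for group model selection in compressed sensing.
\newblock arXiv:1904.01542, 2019.

\bibitem{baldassarre}
L.~Baldassarre, N.~Bhan, V.~Cevher, A.~Kyrillidis, and S.~Satpathi.
\newblock Group-sparse model selection: Hardness and relaxations.
\newblock arXiv:1303.3207, 2013.

\bibitem{chvatal}
V.~Chv\'atal.
\newblock A greedy heuristic for the set-covering problem.
\newblock {\em Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem{ds}
K.~R. Davidson and S.~J. Szarek.
\newblock Local operator theory, random matrices and Banach spaces.
\newblock In {\em Handbook of the Geometry of Banach Spaces}, volume~I, pages 317--366, 2001.

\bibitem{his}
C.~Hegde, P.~Indyk, and L.~Schmidt.
\newblock Approximation algorithms for model-based compressive sensing.
\newblock {\em IEEE Transactions on Information Theory}, 61(9):5129--5147, 2015.

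\bibitem{jrd}
P.~Jain, N.~Rao, and I.~Dhillon.
\newblock Structured sparse regression via greedy hard-thresholding.
\newblock In {\em Advances in Neural Information Processing Systems}, pages 1516--1524, 2016. arXiv:1602.06042.

\bibitem{jtk}
P.~Jain, A.~Tewari, and P.~Kar.
\newblock On iterative hard thresholding methods for high-dimensional M-estimation.
\newblock In {\em Advances in Neural Information Processing Systems}, pages 685--693, 2014.

\bibitem{johnson}
D.~S. Johnson.
\newblock Approximation algorithms for combinatorial problems.
\newblock {\em Journal of Computer and System Sciences}, 9(3):256--278, 1974.

\bibitem{li}
X.~Li, T.~Zhao, R.~Arora, H.~Liu, and J.~Haupt.
\newblock Stochastic variance reduced optimization for nonconvex sparse learning.
\newblock In {\em International Conference on Machine Learning}, 2016.

\bibitem{lovasz}
L.~Lov\'asz.
\newblock On the ratio of optimal integral and fractional covers.
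\newblock {\em Discrete Mathematics}, 13(4):383--390, 1975.

\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
\newblock An analysis of approximations for maximizing submodular set functions I.
\newblock {\em Mathematical Programming}, 14(1):265--294, 1978.

\bibitem{sakaue}
S.~Sakaue.
\newblock Greedy and IHT algorithms for non-convex optimization with monotone costs of non-zeros.
\newblock In {\em International Conference on Artificial Intelligence and Statistics}, PMLR 89, pages 206--215, 2019.

\bibitem{shenli}
J.~Shen and P.~Li.
\newblock A tight bound of hard thresholding.
\newblock arXiv:1605.01656, 2016.

\bibitem{wolsey}
L.~A. Wolsey.
\newblock An analysis of the greedy algorithm for the submodular set covering problem.
\newblock {\em Combinatorica}, 2(4):385--393, 1982.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:greedy}}
\label{app:greedy}
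\begin{proof}
Define the error $\vz$, the signal $\vu$, and the norm of the signal still uncovered after $j$ steps, by
\[
\vz=(\vg-\wopt)_I,\qquad u_i=\min\{|g_i|,|w^*_i|\},\qquad r_j=\|\vu_{S_*\setminus S_j}\|.
\]
Then $\vu$ vanishes outside $S_*$, and $\|\wopt\|\ge r_0\ge\dots\ge r_k$. For $i\in I$, both $|g_i|$ and $|w^*_i|$ are at most $u_i+|z_i|$. The vector $\projh(\vg)-\wopt$ equals $\vz$ on $S_k$, equals $-\wopt$ on $S_*\setminus S_k$, and is zero elsewhere, so its norm is at most $\|\vz\|+r_k$. It remains to show that $r_k\le\delta\|\vz\|+q\|\wopt\|$, and we may assume $r_k>0$.

Let $B_j=S_j\setminus S_{j-1}$. The set $S_*$ is covered by at most $k^*$ groups, none of which beats the greedy choice at step $j$. Hence
\begin{equation}\label{eq:gain}
r_{j-1}^2\;\le\;\|\vg_{S_*\setminus S_{j-1}}\|^2\;\le\;k^*\|\vg_{B_j}\|^2\;\le\;2k^*\big(r_{j-1}^2-r_j^2+\|\vz_{B_j}\|^2\big),
\end{equation}
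where the last step uses $g_i^2\le2u_i^2+2z_i^2$ on $B_j$ and $\|\vu_{B_j}\|^2=r_{j-1}^2-r_j^2$. Divide by $2k^*r_{j-1}^2$ and sum over $j$. Since $1-x^2\le2\log(1/x)$ for $x>0$, and the $B_j$ are disjoint,
\begin{equation}\label{eq:sum}
\frac{k}{2k^*}\;\le\;\sum_{j=1}^k\Big(2\log\frac{r_{j-1}}{r_j}+\frac{\|\vz_{B_j}\|^2}{r_k^2}\Big)\;\le\;2\log\frac{\|\wopt\|}{r_k}+\frac{\|\vz\|^2}{r_k^2}.
\end{equation}
If $r_k>\delta\|\vz\|+q\|\wopt\|$, then $\|\wopt\|/r_k<1/q$ and, because $\|\wopt\|\ge r_k$, also $\|\vz\|/r_k<(1-q)/\delta$. In that case \eqref{eq:sum} contradicts \eqref{eq:lembudget}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Let $S_k$ be the set chosen by Algorithm~\ref{alg:greedy} on input $\vg_t$, and put $I=S_k\cup\supp(\wopt)$ and $J=I\cup\supp(\vw_t)$. The set $J$ is $(2k+k^*)$-coverable. On the space of vectors supported in $J$, the map $\Phi(\vw)=(\vw-\nabla f(\vw)/L)_J$ has the symmetric Jacobian $\mathrm{Id}-H_{JJ}(\vw)/L$, whose eigenvalues lie in $[0,1-1/\kappa]$. So $\Phi$ is $(1-1/\kappa)$-Lipschitz there. By optimality, $\nabla f(\wopt)$ vanishes on $\supp(\wopt)$, so $\|(\nabla f(\wopt))_I\|\le L\gamma/2$. Therefore
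\[
\|(\vg_t-\wopt)_I\|=\Big\|\Big(\Phi(\vw_t)-\Phi(\wopt)-\frac1L\nabla f(\wopt)\Big)_I\Big\|\le\Big(1-\frac1\kappa\Big)\|\vw_t-\wopt\|+\frac\gamma2.
\]
Take $\delta=1/(3\kappa)$ and $q=e^{-\ell}=\epsilon/(\kappa\|\wopt\|)$. Since $(1-q)^2\le1-q\le\min\{1,\ell\}$, condition \eqref{eq:budget} implies \eqref{eq:lembudget}. Lemma~\ref{lem:greedy} now gives
\[
\|\vw_{t+1}-\wopt\|\le\Big(1+\frac1{3\kappa}\Big)\Big[\Big(1-\frac1\kappa\Big)\|\vw_t-\wopt\|+\frac\gamma2\Big]+\frac\epsilon\kappa,
\]
which implies \eqref{eq:step} because $\kappa\ge1$. Iterating \eqref{eq:step} and summing the geometric series,
\[
\|\vw_T-\wopt\|\le e^{-2T/(3\kappa)}\|\vw_0-\wopt\|+\kappa\gamma+\frac32\epsilon.
\]
For the stated $T$ the first term is at most $\epsilon/2$, which proves \eqref{eq:final}.
\end{proof}

\section{Proof of Corollary~\ref{cor:ls}}
\label{app:ls}
We use two standard Gaussian concentration bounds (see \cite{ds}), valid for $\tau\ge0$ and $d\le n$. The singular values of an $n\times d$ matrix of independent $N(0,1)$ entries all lie within $\sqrt d+\tau$ of $\sqrt n$, except with probability at most $2e^{-\tau^2/2}$. A standard Gaussian vector in $\R^d$ has norm at most $\sqrt d+\tau$, except with probability at most $e^{-\tau^2/2}$.

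\begin{proof}
Put $\tau=D-\sqrt{3s}$. Every $(2k+k^*)$-coverable set lies in a union $J$ of $3k$ groups, with repetitions allowed. There are at most $M^{3k}$ such unions, and each has $|J|\le3s\le n$. The columns of $X$ indexed by $J$ form a matrix $X_J=Z_J\Sigma_{JJ}^{1/2}$, where $Z_J$ has independent $N(0,1)$ entries. Except with probability $3M^{3k}e^{-\tau^2/2}=\zeta$, the following hold for all these $J$: the singular values of $Z_J$ lie in $[\sqrt n/2,\,2\sqrt n]$, and the projection of $\bm\beta$ onto the column space of $X_J$ has norm at most $\lambda D$.

The first property gives RSC/RSS of order $2k+k^*$ with $\alpha=\smin/4$ and $L=4\smax$, so that $L/\alpha=\kappa$. The two together give
\[
\frac2L\|(\nabla f(\wopt))_J\|=\frac{2}{nL}\|X_J^\top\bm\beta\|\le\frac{2\lambda D}{\sqrt{nL}}=\frac{\lambda D}{\sqrt{n\smax}}.
\]
Now apply Theorem~\ref{thm:main}, in the form for arbitrary $k^*$-group sparse $\wopt$ given in the remarks after it.
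\end{proof}

\end{document}
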